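# Third-Order Optimal Data-Efficient Quickest Change Detection in a Minimax Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax quickest change detection is considered with a constraint $\alpha$ on the false alarm rate and a constraint $\beta$ on the fraction of observations taken before the change. The DE-CuSum algorithm of Banerjee and Veeravalli is known to be within a constant of optimal for fixed $\beta$ as $\alpha\to0$. Here the optimal delay under Pollak's criterion is determined up to a vanishing error, with the duty cycle averaged over a run to false alarm. The optimal delay equals the classical one plus a penalty $\Gamma(\beta)$, and it is attained by a two-threshold Shiryaev–Roberts algorithm. The result is uniform over $\beta\gg\sqrt{\alpha|\log\alpha|}$, so it also covers duty cycles at which the penalty dominates the delay. The penalty is asymptotic to an explicit constant times $1/\beta$. For small $\beta$, every fixed tuning of the DE-CuSum algorithm exceeds the optimal delay by at least a constant multiple of $1/\beta$.

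## I. Introduction

In quickest change detection, independent observations $X_1,X_2,\ldots$ switch from a density $f_0$ to a density $f_1$ at an unknown time. An alarm should follow the change quickly and should rarely precede it.

The two standard minimax formulations are due to Lorden [2] and Pollak [3]. In both, the optimal delay at false alarm rate $\alpha$ is asymptotic to $|\log\alpha|/D(f_1\|f_0)$ [2], [5]. The CuSum algorithm solves Lorden's problem exactly [4]. For Pollak's problem, a Shiryaev–Roberts (SR) algorithm with a random start is *third-order optimal*: its delay exceeds the optimum by $o(1)$ [3], [6].

Banerjee and Veeravalli added on-off observation control, first in a Bayesian setting [8] and then in the minimax settings [1]. The main theorem of [1] says that their DE-CuSum algorithm is first-order optimal for each fixed duty cycle $\beta$. Its proof bounds the excess delay by a constant depending on $\beta$. Later work extends first-order optimality to unknown post-change laws and to several experiments [9]–[11]. For a related label-budget model, Cao [12] gives lower bounds on Lorden's delay that contain a term of order $1/\beta$.

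For fixed $\beta$, the whole cost of skipping observations lies in the constant term of the delay. The results above therefore determine neither this cost nor a policy that minimizes it.

We determine both for Pollak's criterion. Let $\Delta(\alpha)$ be the classical optimal delay and $\Delta(\alpha,\beta)$ the optimal delay at duty cycle $\beta$. Our main result, Theorem V.3, is
$$\Delta(\alpha,\beta)=\Delta(\alpha)+\Gamma(\beta)+o(1),$$
uniformly over $\beta\gg\sqrt{\alpha|\log\alpha|}$. This delay is attained by an algorithm we call DE-SR. For fixed $\beta$, the same algorithm is within a constant of optimal under Lorden's criterion.

Our setting differs from [1] in three respects:

- We allow randomization, as in [3].
- We impose the moment and non-arithmetic conditions of [6].
- We average the duty cycle over a run to false alarm. Section III shows that the duty cycle constraint of [1] can be imposed in addition without changing the optimal delay.

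A two-threshold SR algorithm is suggested, without analysis, in a remark in [1]. For Brownian motion, Srivastava and Wu [13] showed that a two-rate sampling plan minimizes the stationary delay of the SR procedure; see also [14], [15]. In discrete time, Krishnamurthy [16] obtains threshold sampling rules for a Bayesian problem under total positivity and conditions on the costs.

We borrow the quasi-stationary start from [3], and the averaging over change points from [6], [7]. Pricing observations so that a given threshold is a point of indifference is the idea behind Whittle's index [17]. The use of ladder epochs to verify a one-sided rule goes back to [18].

Section II reviews the classical setting. Sections III and IV give the formulation and the algorithm, and Section V proves the main theorem. Section VI treats small duty cycles. The lemmas are proved in the Appendix. Throughout, $C$ denotes a finite positive constant that depends only on $f_0,f_1$ and may change from line to line.

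## II. Classical Minimax Quickest Change Detection

Write $\mathbb P_n$ for the law under which $X_n$ is the first observation with density $f_1$, and $\mathbb P_\infty$ for the law with no change. Put $L_n=f_1(X_n)/f_0(X_n)$, $L=L_1$, $\Lambda_0=1$ and $\Lambda_n=L_1\cdots L_n$.

**Standing assumptions.** Both $I=D(f_1\|f_0)$ and $D(f_0\|f_1)$ are positive and finite, $\mathbb E_1(\log L)^2<\infty$, and $\log L$ is non-arithmetic.

Let $\rho=\mathbb E_\infty\sqrt L=\mathbb E_1L^{-1/2}<1$. Since $1/\Lambda_n$ is a $\mathbb P_1$-martingale, the maximal inequality and Markov's inequality give
$$\mathbb P_1(\inf_n\Lambda_n\le x)\le x,\qquad \mathbb P_1(\Lambda_n\le x)\le\sqrt x\,\rho^n.\tag{1}$$
Define the ladder variables
$$N=\inf\{n\ge1:\Lambda_n<1\},\qquad \xi=\Lambda_N.$$
Then $\mathbb E_\infty N<\infty$ and $q:=\mathbb P_1(N=\infty)=1-\mathbb E_\infty\xi>0$.

For $a\ge0$, let $t(a)$ be the $\mathbb P_1$-mean of the first time $\log\Lambda_n$ exceeds $a$. The mean overshoot at that time is bounded in $a$ [19] and has a finite limit $\varkappa$ [20, Ch. VIII]. Hence
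$$t(a)\le a/I+C,\qquad t(a)=(a+\varkappa)/I+o(1)\quad(a\to\infty).\tag{2}$$

### A. The SR algorithm

We work with one plus the usual SR statistic. Started at $y\ge0$, it is
$$Y^y_0=y,\qquad Y_n^y=1+Y^y_{n-1}L_n=\Lambda_n(y+V_n),\qquad V_n=\sum_{j=1}^n\Lambda_j^{-1}.$$
Put $V=\lim_nV_n$. Then $\mathbb E_1\sqrt V\le\sum_j\rho^j<\infty$.

For continuous $L$, Theorem 3.4 of [6] gives, in our convention for the delay,
$$\Delta(\alpha)=\frac{|\log\alpha|+\log\zeta+\varkappa-C_\infty}{I}-1+o(1).$$
Here $\zeta$ is the limiting $\mathbb P_1$-mean of $e^{-\text{overshoot}}$. Also $C_\infty=\mathbb E\log(Y_\infty+V)$, where $Y_\infty$ has the $\mathbb P_\infty$-stationary law of $Y_n^y$ and $V$ is independent of it, with its $\mathbb P_1$-law. This formula makes our main theorem explicit, but it is not used in the proofs.

### B. Insights from the classical setting

Define
$$d(y)=-\frac1I\,\mathbb E_1\log(y+V),\qquad G(y)=y+\int_y^{y+1}d-\int_0^1d.$$
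We have $y+V=(1+yL+V')/L$, where $V'$ is a copy of $V$ independent of $L$. Therefore
$$d(y)=1+\mathbb E_1d(1+yL),\qquad\text{and in particular}\qquad d(0)=1+d(1).\tag{3}$$
The function $d$ is strictly convex and decreasing. So $G'(y)=1+d(y+1)-d(y)$ increases from $G'(0)=0$ and is at most $1$.

Up to a constant, $d(y)$ is the asymptotic delay of the SR algorithm started at $y$. We will see that $G(y)$ is the cost, in delay, of skipping an observation in state $y$.

## III. Data-Efficient Minimax Formulation

A policy $\Psi$ consists of indicators $M_n\in\{0,1\}$ and an alarm time $\tau\ge1$. The observation $X_n$ is taken if $M_n=1$. Let $\mathcal F_n$ be generated by the observations taken up to time $n$ and by independent randomizers drawn at times $0,\ldots,n$. We require that $M_{n+1}$ be $\mathcal F_n$-measurable and that $\tau$ be a stopping time.

As in [1], let $\mathsf{FAR}=1/\mathbb E_\infty\tau$ and
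$$\mathsf{CADD}=\sup_n\mathbb E_n[\tau-n\mid\tau\ge n],\qquad \mathsf{WADD}=\sup_n\operatorname{ess\,sup}\mathbb E_n[(\tau-n)^+\mid\mathcal F_{n-1}].$$
Null conditioning events are ignored. We consider only policies with $\mathbb E_\infty\tau<\infty$. The others have infinite delay, by the first-order lower bound applied to $\tau\wedge n$.

We measure observation cost by the *average duty cycle*
$$\mathsf{ADC}(\Psi)=\frac{\mathbb E_\infty\sum_{n=1}^{\tau}M_n}{\mathbb E_\infty\tau}.$$
This is the long-run fraction of observations taken when the policy is restarted after each false alarm.

**Problem 1.** Minimize $\mathsf{CADD}(\Psi)$ subject to $\mathsf{FAR}(\Psi)\le\alpha$ and $\mathsf{ADC}(\Psi)\le\beta$, where $0<\alpha<1$ and $0<\beta\le1$.

The infimum is $\Delta(\alpha,\beta)$. The classical value $\Delta(\alpha)$ is the infimum over policies with $\mathsf{FAR}\le\alpha$ that take every observation.

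The metric used in [1] is
$$\mathsf{PDC}(\Psi)=\limsup_n\frac1n\,\mathbb E_n\Big[\sum_{k<n}M_k\,\Big|\,\tau\ge n\Big].$$
It depends only on the remote tail of a policy, and so it can be met at no cost.

**Proposition III.1.** For every policy $\Psi$ and every $\epsilon>0$, there is a policy with $\mathsf{PDC}=0$, with no larger $\mathsf{FAR}$ or $\mathsf{ADC}$, and with $\mathsf{CADD}$ and $\mathsf{WADD}$ larger by at most $\epsilon$.

*Proof.* Choose $n_0$ with $\mathbb E_\infty(\tau\wedge n_0)\ge\mathbb E_\infty\tau-\epsilon$. Follow $\Psi$ until $\tau\wedge n_0$. Then take no more observations, and use successive coin tosses to postpone the alarm by a geometric number of slots with mean $\epsilon$.

The mean time to false alarm does not decrease. The number of observations does not increase and is at most $n_0$. By memorylessness, both worst-case delays grow by at most $\epsilon$. ∎

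**Remark 1.** Thus, over randomized policies, both problems of [1] have exactly their classical values for every $\beta$. Also, adding the constraint $\mathsf{PDC}\le\beta$ to Problem 1 leaves $\Delta(\alpha,\beta)$ unchanged. The algorithm below can be modified in this way, with $\epsilon=\alpha$, without affecting Theorem V.3.

## IV. The DE-SR Algorithm

**Algorithm 1 (DE-SR).** Fix thresholds $1\le B\le A$ and a law $Q$ on $[1,A]$. Draw $Y_0\sim Q$. For $n\ge0$:

1. Set $M_{n+1}=0$ if $Y_n<B$, and $M_{n+1}=1$ if $Y_n>B$.
2. Update
$$Y_{n+1}=1+Y_nL_{n+1}^{M_{n+1}}.\tag{4}$$
3. Stop if $Y_{n+1}>A$, and continue if $Y_{n+1}<A$.

Ties at each threshold are broken by independent tosses of a coin with fixed bias.

Below $B$, the statistic climbs by one per slot. A sleep period therefore lasts about as long as the undershoot on the likelihood ratio scale. The DE-CuSum algorithm uses the undershoot on the logarithmic scale.

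A sleep period lasts at most $B$ slots. Under $\mathbb P_1$, each one is the last with probability at least $q$. Hence, from any state $y\ge1$, even if the algorithm is never stopped,
$$\mathbb E_1[\text{number of skipped slots}]\le B/q.\tag{5}$$

The recursion (4) can be run along *any* policy. If $Y_0\ge1$, then
$$Y_k\ge1+\sum_{n=1}^k\prod_{i=n}^kL_i^{M_i}.$$
A change of measure gives $\mathbb E_\infty[Y_k;\tau>k]\ge\sum_{n=1}^{k+1}\mathbb P_n(\tau>k)$. Summing over $k$,
$$\mathbb E_\infty\sum_{k=0}^{\tau-1}Y_k\ \ge\ \sum_{n\ge1}\mathbb P_\infty(\tau\ge n)\big(1+\mathbb E_n[\tau-n\mid\tau\ge n]\big),\tag{6}$$
with equality if $Y_0=1$.

## V. Analysis and Design of the DE-SR Algorithm

Fix $B\ge1$. Run (4) without stopping, skipping exactly when $Y_n<B$. For $y\ge1$, define
$$g_B(y)=\mathbb E_1\Big[\sum_{n\ge0}G'(Y_n)\mathbb I_{\{Y_n<B\}}\,\Big|\,Y_0=y\Big],\qquad u_B(y)=\int_1^yg_B,$$
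and put
$$\eta_B=G(B)+u_B(B+1)-u_B(B),\qquad c_B=\eta_B+u_B(B)-\mathbb E_\infty u_B(1+BL).$$
The delay penalty is
$$\Gamma(\beta)=\sup_{B\ge1}\,(\eta_B-\beta c_B).\tag{7}$$

The following lemma is the central step. It says that if a skip costs $G(y)$ and an observation costs $c_B$, then the threshold rule with threshold $B$ minimizes the long-run average cost.

**Lemma 1.** For all $B\ge1$ and $y\ge1$,
$$G(y)+u_B(y+1)-u_B(y)\ge\eta_B,\quad\text{with equality if }y\le B,\tag{8}$$
$$c_B+\mathbb E_\infty u_B(1+yL)-u_B(y)\ge\eta_B,\quad\text{with equality if }y\ge B.\tag{9}$$
Moreover, $u_B$ is nondecreasing, $0\le u_B(y)\le(B^2/q)\log y$, and $0\le\eta_B\le\min\{c_B,2B/q\}$.

**Lemma 2.** As $B\to\infty$,
$$\frac{\eta_B}{B}\to\frac{1-\mathbb E_\infty\xi^2}{q},\qquad \frac{c_B}{B^2}\to\frac{1-\mathbb E_\infty\xi^2}{2\,\mathbb E_\infty N}.$$

For $B=1$ we have $u_1=0$ and $\eta_1=c_1=G(1)>0$. By Lemma 2, the supremum in (7) may therefore be restricted to $B\le C/\beta$. The function $\Gamma$ is finite, convex and nonincreasing. It vanishes at $\beta=1$ and is positive for $\beta<1$.

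### A. Meeting the constraints

**Theorem V.1.** For every $(\alpha,\beta)$ there is a DE-SR policy $\Psi_{\alpha,\beta}$ such that, for all $n\ge1$, the $\mathbb P_\infty$-law of $Y_{n-1}$ given $\tau\ge n$ is $Q$, and
$$\mathbb P_\infty(\tau=n\mid\tau\ge n)=\alpha,\qquad \mathbb P_\infty(M_n=1\mid\tau\ge n)=\beta.$$
In particular, $\mathsf{FAR}=\alpha$ and $\mathsf{ADC}=\beta$. If $\bar y$ is the mean of $Q$, then
$$\mathsf{CADD}+1\le\bar y,\qquad B\le C/\beta,\qquad \alpha^{-1/2}/C\le A\le1/\alpha+\bar y.\tag{10}$$

*Proof.* Let $Q$ be a law on $[1,\infty)$ with quantile function $Q^{-1}$. Let $U$ be uniform on $(0,1)$ and independent of $L$. Put $Y_0=Q^{-1}(U)$ and $M=\mathbb I_{\{U>1-\beta\}}$. Let $\tilde Q$ be the $\mathbb P_\infty$-law of $Y_1=1+Y_0L^M$, and let $\Phi(Q)$ be the law of $\tilde Q^{-1}((1-\alpha)U)$.

Weak convergence is equivalent to almost everywhere convergence of quantile functions, so $\Phi$ is weakly continuous. Since the largest values of $Y_0$ are the ones sampled,
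$$\mathbb E_\infty\sqrt{Y_1}\le1+(1-\beta(1-\rho))\,\mathbb E\sqrt{Y_0}.$$
Also, $\Phi(Q)$ is stochastically smaller than $\tilde Q$. Thus $\Phi$ maps the compact convex set $\{Q:\int\sqrt y\,dQ\le1/(\beta(1-\rho))\}$ into itself. By the Schauder–Tychonoff theorem, it has a fixed point $Q$.

Take $A=\tilde Q^{-1}(1-\alpha)$ and $B=Q^{-1}(1-\beta)$, with $B=1$ if $\beta=1$. Choose the two coins so that the first slot has sampling probability $\beta$ and stopping probability $\alpha$. The first assertion follows by induction.

The conditional delay is now the same for every change point, and the left side of (6) is $\bar y/\alpha$. Hence $\mathsf{CADD}+1\le\bar y$. Next,
$$\bar y+1=\mathbb E_\infty Y_1\ge(1-\alpha)\bar y+\alpha A,$$
which is the upper bound on $A$.

To bound $B$, consider the $\mathbb P_\infty$-drift of $\sqrt{y+B}$. A skip contributes at most $1/(2\sqrt B)$. The function $s\mapsto\mathbb E_\infty\sqrt{1+s(L-1)}$ is concave on $[0,1]$ and maximal at $0$, so it is nonincreasing. Taking $s=y/(y+B)$ shows that an observation at $y\ge B$ contributes at most
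$$\frac1{2\sqrt B}-\delta\sqrt{2B},\qquad \delta=1-\mathbb E_\infty\sqrt{(1+L)/2}>0.$$
Since $Y_1$ is stochastically larger than $Y_0$, we get $\beta\delta\sqrt{2B}\le1/(2\sqrt B)$. Thus $B\le C/\beta$.

Finally, $\mathbb E_1\tau\le\bar y\le A$, so $\mathbb P_1(\tau\le2A)\ge1/2$. The likelihood ratio $\Lambda_n^*=\prod_{k\le n}L_k^{M_k}$ is at most $Y_n$, hence at most $A$ for $n<\tau$. The overshoot bound gives $\mathbb P_1(\Lambda^*_\tau>CA)\le1/4$. Changing measure,
$$2A\alpha\ge\mathbb P_\infty(\tau\le2A)\ge1/(4CA).$$
This is the lower bound on $A$. ∎

### B. Analysis of the SR algorithm

For $A\ge1$ and $y\ge0$, define
$$d_A(y)=\mathbb E_1\inf\{n\ge0:Y_n^y>A\},\qquad U_A(y)=-\int_y^\infty d_A,\qquad \lambda_A=\int_0^1d_A.$$
The function $U_A$ is concave, nondecreasing, and zero on $[A,\infty)$. By (2), $\lambda_A\le C(1+\log A)$.

The function $y+\mathbb E_\infty U_A(1+yL)-U_A(y)$ equals $\lambda_A$ at $y=0$. Its derivative is $1+\mathbb E_1d_A(1+yL)-d_A(y)$, which is zero on $[0,A]$ and positive beyond. Hence
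$$y+\mathbb E_\infty U_A(1+yL)-U_A(y)\ge\lambda_A,\quad\text{with equality if }y\le A.\tag{11}$$
For a skipped slot, the corresponding excess is
$$G_A(y):=y+U_A(y+1)-U_A(y)-\lambda_A\ \ge\ y-\lambda_A.\tag{12}$$

The next lemma is a uniform version of [6, Eq. (3.13)].

**Lemma 3.** Let $e_A(y)=d_A(y)-d(y)-(\log A+\varkappa)/I$. If $A\to\infty$ and $y_A/A\to0$, then $\sup_{0\le y\le y_A}|e_A(y)|\to0$.

Since $G_A(y)-G(y)=\int_y^{y+1}e_A-\int_0^1e_A$, it follows that
$$\varepsilon(A,B):=\sup_{1\le y\le\lambda_A+2B/q}|G_A(y)-G(y)|\ \to\ 0\qquad\text{as }A/B\to\infty.\tag{13}$$

### C. Bounds on the CADD

Put $\ell(A)=\lambda_A+\alpha U_A(1)-1$.

**Theorem V.2.**

(a) For every policy $\Psi$ feasible in Problem 1, and all $A,B\ge1$,
$$\mathsf{CADD}(\Psi)\ge\ell(A)+\eta_B-\beta c_B-\varepsilon(A,B)-\frac{B^2}{q}\,\alpha\log(1+1/\alpha).$$

(b) If $A,B$ are the thresholds of $\Psi_{\alpha,\beta}$, then $\bar y\le\lambda_A+\eta_B+\varepsilon(A,B)$ and
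$$\mathsf{CADD}(\Psi_{\alpha,\beta})\le\ell(A)+\eta_B-\beta c_B+\varepsilon(A,B)+\alpha\lambda_A\bar y.$$

*Proof.* Write $F=U_A+u_B$ and $\varepsilon=\varepsilon(A,B)$.

(a) Run (4) along $\Psi$ with $Y_0=1$. On $\{\tau>k\}$,
$$Y_k+\mathbb E_\infty[F(Y_{k+1})\mid\mathcal F_k]-F(Y_k)\ \ge\ \lambda_A+\eta_B-c_BM_{k+1}-\varepsilon.\tag{14}$$
If $M_{k+1}=1$, this follows from (9) and (11). If $M_{k+1}=0$ and $Y_k\le\lambda_A+2B/q$, it follows from (8) and the definition of $\varepsilon$. In the remaining case, (12) gives $G_A(Y_k)\ge\eta_B$, and $u_B$ is nondecreasing.

Let $\bar\tau=\mathbb E_\infty\tau\ge1/\alpha$. The process $Y_k-k$ is a $\mathbb P_\infty$-martingale and $U_A\le0$. So Lemma 1 and Jensen's inequality give
$$\mathbb E_\infty F(Y_{\tau\wedge n})\le(B^2/q)\log(1+\bar\tau).$$
Sum (14) over $k<\tau\wedge n$, let $n\to\infty$, and use the equality case of (6). Since $c_B\ge0$,
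$$(\mathsf{CADD}+1)\,\bar\tau\ \ge\ (\lambda_A+\eta_B-\beta c_B-\varepsilon)\,\bar\tau+U_A(1)-(B^2/q)\log(1+\bar\tau).$$
Divide by $\bar\tau$. The claim follows because $U_A(1)\le0$ and $x^{-1}\log(1+x)$ is decreasing.

(b) The DE-SR algorithm takes each action only where the corresponding relations (8), (9) and (11) are equalities. Hence
$$\bar y+\mathbb E_\infty F(Y_1)-\mathbb EF(Y_0)\le\lambda_A+\eta_B-\beta c_B+\varepsilon.$$
On $\{\tau=1\}$ we have $F(Y_1)\ge u_B(A)\ge\mathbb Eu_B(Y_0)$. By Theorem V.1,
$$\mathbb E_\infty F(Y_1)-\mathbb EF(Y_0)=\alpha\big(\mathbb E_\infty[F(Y_1)\mid\tau=1]-\mathbb EF(Y_0)\big)\ge-\alpha\,\mathbb EU_A(Y_0).$$
The first claim follows from $U_A\le0$. The second follows from (10) and the concavity bound $U_A(y)\le U_A(1)+\lambda_Ay$ for $y\ge1$. ∎

### D. Third-order optimality of the DE-SR algorithm

**Theorem V.3.** Let $\beta_\alpha\in(0,1]$ satisfy $\alpha|\log\alpha|/\beta_\alpha^2\to0$. Then, as $\alpha\to0$, uniformly in $\beta\in[\beta_\alpha,1]$,
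$$\mathsf{CADD}(\Psi_{\alpha,\beta})=\Delta(\alpha,\beta)+o(1),$$
$$\Delta(\alpha,\beta)=\Delta(\alpha)+\Gamma(\beta)+o(1).$$
Moreover, for all small $\alpha$ and all such $\beta$,
$$\mathsf{WADD}(\Psi_{\alpha,\beta})\le\frac{|\log\alpha|}{I}+\frac C\beta.$$

*Proof.* Let $A,B$ be the thresholds of $\Psi_{\alpha,\beta}$, and let $A'$ be the upper threshold of $\Psi_{\alpha,1}$. Choose $B'\le C/\beta$ with $\eta_{B'}-\beta c_{B'}\ge\Gamma(\beta)-\alpha$.

We first check that the error terms in Theorem V.2 vanish uniformly. By (10), both $B$ and $B'$ are $o(\alpha^{-1/2})$, while $A$ and $A'$ are at least $\alpha^{-1/2}/C$. So (13) applies to each pair of thresholds used below. The last term in part (a) is $O(\alpha|\log\alpha|/\beta^2)$, which is $o(1)$.

Part (b) gives $\bar y\le C(\log A+1/\beta)$. Together with $A\le1/\alpha+\bar y$, this yields $A\le2/\alpha$ for small $\alpha$. Hence $\alpha\lambda_A\bar y\to0$. The same holds for $\Psi_{\alpha,1}$.

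Now apply Theorem V.2 four times, recalling that $\eta_1=c_1$:
$$\begin{aligned}
\mathsf{CADD}(\Psi_{\alpha,\beta})&\le\ell(A)+\Gamma(\beta)+o(1)&&\text{by (b)},\\
\ell(A)&\le\Delta(\alpha)+o(1)&&\text{by (a) with }(A,1)\text{ and duty cycle }1,\\
\Delta(\alpha)&\le\ell(A')+o(1)&&\text{by (b) for }\Psi_{\alpha,1},\\
\ell(A')+\Gamma(\beta)&\le\Delta(\alpha,\beta)+o(1)&&\text{by (a) with }(A',B').
\end{aligned}$$
Since $\Delta(\alpha,\beta)\le\mathsf{CADD}(\Psi_{\alpha,\beta})$, both expansions follow.

From any state, the $\mathbb P_1$-mean number of observations taken before the alarm is at most $t(\log A)$. The $\mathsf{WADD}$ bound now follows from (2), (5), (10) and $A\le2/\alpha$. ∎

## VI. The Trade-off at Small Duty Cycles

**Theorem VI.1.** As $\beta\to0$,
$$\Gamma(\beta)\sim\frac{\Gamma_0}{\beta},\qquad \Gamma_0=\frac{(1-\mathbb E_\infty\xi^2)\,\mathbb E_\infty N}{2\,(1-\mathbb E_\infty\xi)^2}.$$

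*Proof.* Let $k_1,k_2$ be the two limits in Lemma 2. Bounded values of $B$ contribute $O(1)$ to (7). Hence
$$\Gamma(\beta)\sim\sup_B\,(k_1B-\beta k_2B^2)=\frac{k_1^2}{4k_2\beta}=\frac{\Gamma_0}{\beta}.\qquad∎$$

For example, if $\beta|\log\alpha|\to b\in(0,\infty)$, the optimal delay is asymptotic to $(1/I+\Gamma_0/b)\,|\log\alpha|$.

We next compare with the DE-CuSum algorithm [1]. It repeats a sequential probability ratio test (SPRT) with log boundaries $0$ and $D$. It stops when a test ends above $D$. After a test that ends at $w<0$, it skips $\lceil\min\{|w|,h\}/\mu\rceil$ slots.

**Theorem VI.2.** There are $\delta,\beta_0>0$, depending only on $f_0,f_1$, with the following property. Fix $\beta<\beta_0$, $\mu>0$ and $0<h\le\infty$. If the thresholds $D=D(\alpha)$ make DE-CuSum feasible in Problem 1, then
$$\liminf_{\alpha\to0}\,\big[\mathsf{CADD}(\text{DE-CuSum})-\Delta(\alpha,\beta)\big]\ge\delta/\beta.$$

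*Proof.* Put $T=\lceil\min\{|\log\xi|,h\}/\mu\rceil$, $\bar N=\mathbb E_\infty N$ and $\bar T=\mathbb E_\infty T$. Wald's identity gives $\bar T<\infty$. A cycle consists of one SPRT and a sleep of length $T_D$, where $T_D=T$ if the test ends below $0$ and $T_D=0$ otherwise.

Let $q_D$ be the $\mathbb P_1$-probability that a test ends above $D$. Then $q_D\downarrow q$ as $D\to\infty$. By the overshoot bound and a change of measure, the $\mathbb P_\infty$-probability of this event is at least $e^{-D}/C$. Therefore
$$1/\alpha\le\mathbb E_\infty\tau\le C(\bar N+\bar T)e^D.\tag{15}$$
Thus $D\to\infty$, and the duty cycle constraint gives $\bar N/(\bar N+\bar T)\le\beta$ in the limit.

Let $a(w)$ be the $\mathbb P_1$-mean time to the alarm from state $w$. Average the conditional delays with the weights in (6) and apply Wald's identity to the cycles. This shows that $\mathsf{CADD}+1$ is at least the $\mathbb P_\infty$-mean of the sum of $a$ over one cycle, divided by the mean cycle length.

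After $k$ observations from $w\ge0$, the statistic is at most $w+\log\Lambda_k-\inf_j\log\Lambda_j$. By (1) and Wald's identity, the mean number of observations before the alarm is at least $(D-w-1)/I$. In particular, $a(w)\ge(D-w-1)/I$. The states visited during one test, before it ends, have $\mathbb P_\infty$-mean sum at most $\sum_n\mathbb E_\infty\log^+\Lambda_n\le C$.

In a sleeping state with $j$ slots left, counting the later sleep periods as well gives
$$a\ge j+(D-1)/I+\mathbb E_\infty[\xi T_D]/q_D.$$
Combine these bounds with (15) and with $\Delta(\alpha)\le|\log\alpha|/I+C$. Monotone convergence gives
$$\liminf_{\alpha\to0}[\mathsf{CADD}-\Delta(\alpha)]\ge(1-\beta)\Big(\frac{\mathbb E_\infty T^2}{2\bar T}+\frac{\mathbb E_\infty[\xi T]}{q}\Big)-\frac{\log(\bar N+\bar T)}I-C.\tag{16}$$
Let $Z=(1-\xi)/q$. Completing the square, the expression in large parentheses equals
$$\bar T\Big(\frac{\Gamma_0}{\bar N}+\frac12\,\mathbb E_\infty(T/\bar T-Z)^2\Big).$$

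Put $H=-\log\xi$. Let $\delta_0$ be the $L^2(\mathbb P_\infty)$-distance from $Z$ to the family $\{\min(a_1H,a_2):a_1,a_2\in[0,\infty]\}$. If $\delta_0=0$, passing to a subsequence shows that $(1-e^{-H})/q=\min(a_1H,a_2)$ almost surely for some $a_1,a_2$. This equation has at most two positive solutions $H$.

But $H$ has infinite support. Indeed, $\log L$ is non-arithmetic and takes both signs, so finite sums of its support points are dense in $\mathbb R$ [21, Sec. V.4a]. By taking the positive steps first, the walk can approach any positive such sum before time $N$. One further negative step then produces a dense set of undershoots in an interval. Hence $\delta_0>0$.

The ceiling changes $T$ by less than $1$, so $\|T/\bar T-Z\|_2\ge\delta_0-1/\bar T$. Also $\bar T\ge\bar N(1-\beta)/\beta$. For small $\beta$, uniformly in $\mu$ and $h$, the right side of (16) is therefore at least $(\Gamma_0+\bar N\delta_0^2/16)/\beta$. Theorems V.3 and VI.1 complete the proof. ∎

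## VII. Conclusions and Future Work

Under Pollak's criterion, a duty cycle constraint adds $\Gamma(\beta)+o(1)$ to the optimal delay. The DE-SR algorithm attains this value while meeting both constraints with equality in every slot. For small duty cycles, the DE-CuSum algorithm misses it by at least a constant multiple of $1/\beta$.

The starting law in Theorem V.1 comes from a fixed-point theorem, and we have not analyzed a method for computing it. It would be useful to know whether a deterministic head start suffices, as studied in [6] for the classical problem. Duty cycles of order $\sqrt{\alpha|\log\alpha|}$ or smaller are not covered by our results.

## Appendix

### Proof of Lemma 1

Fix $B$ and drop it from subscripts. By (1), (5) and $0\le G'\le1$,
$$0\le g(y)\le(B/q)\min\{1,B/y\}.\tag{17}$$
This gives the stated properties of $u$, and $0\le\eta\le2B/q$. Conditioning on the first step,
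$$g(y)=G'(y)+g(y+1)\quad(y<B),\qquad g(y)=\mathbb E_1g(1+yL)\quad(y\ge B).\tag{18}$$
Put $\varphi(y)=y+d(y)+g(y)$. By (18), $\varphi(y)=\varphi(y+1)$ for $y<B$. So on $[1,B+1)$ the function $\varphi$ agrees with a bounded $1$-periodic function $\tilde\varphi$ on $\mathbb R$.

The function
$$v(x)=1+d'(x)=1-I^{-1}\mathbb E_1(x+V)^{-1}$$
is increasing, concave and less than $1$. By (3), $\int_0^1v=0$, so concavity gives $v(1/2)\ge0$. Hence $\theta(x)=v(x)/(x-\frac12)$ is positive and nonincreasing on $[1,\infty)$. Define
$$J(x)=\theta(x)\big(\tfrac32x-\sqrt x\big)=v(x)\Big(1+\frac{(\sqrt x-1)^2}{2x-1}\Big),\qquad K=J(B+1).$$
The second form shows that $J$ is increasing on $[1,\infty)$ and at most $3/2$.

The first form gives $K\le2B\theta(B+1)$. It follows that
$$\int_y^{y+s}v\ \ge\ K\big(s-\tfrac12\big)\qquad(y\ge B,\ 0\le s\le1).\tag{19}$$
Indeed, this is trivial for $s\le\frac12$. Otherwise the integral is at least
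$$\int_B^{B+s}v\ \ge\ \theta(B+1)\,s\Big(B-\frac{1-s}2\Big)\ \ge\ \theta(B+1)\,B\,(2s-1).$$

**Step 1: estimates for one descent.** For $1\le a\le y$, let
$$\sigma=\sigma(y,a)=\inf\{n\ge1:Y_n^y<a\}.$$
Write $\hat{\mathbb E}[\,\cdot\,]=\mathbb E_1[\,\cdot\,;\sigma<\infty]$, and put
$$Y=Y^y_\sigma,\qquad\Lambda=\Lambda_\sigma,\qquad p=\mathbb P_1(\sigma<\infty),\qquad m=\hat{\mathbb E}\Lambda.$$
On $\{\sigma<\infty\}$ we have $1+y\Lambda\le Y<y$, so $\Lambda<1-1/y$. Also $\hat{\mathbb E}\Lambda^{-1}=\mathbb P_\infty(\sigma<\infty)\le1$. These facts and the Cauchy–Schwarz inequality give $p\le1-1/y$ and $p^2\le m\le(1-1/y)^2$. Consequently
$$\frac{p-m}{1-m}\le\frac p{1+p}\le\frac{y-1}{2y-1}<\frac12,\qquad \frac p{1-m}\le\frac{y(y-1)}{2y-1}.\tag{20}$$

For $x\ge y$, use the same observations and the same $\sigma$. Then
$$1+x\Lambda\le Y^x_\sigma=Y+(x-y)\Lambda<x.$$
Define
$$\psi_\sigma(x)=g(x)-\hat{\mathbb E}g(Y^x_\sigma),\qquad r(x)=v(x)-\hat{\mathbb E}[\Lambda v(Y^x_\sigma)].$$
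Since $(\varphi-g)'=v$,
$$\varphi(x)-\varphi(y)=\int_y^xr+\hat{\mathbb E}\big[\varphi(Y^x_\sigma)-\varphi(Y)\big]+\psi_\sigma(x)-\psi_\sigma(y).\tag{21}$$
If $a\ge B$, then $\psi_\sigma(x)=0$ for all $x\ge y$. This follows from (17), (18) and bounded optional stopping, because $Y_n^x\to\infty$ under $\mathbb P_1$.

We claim that
$$(1-m)\,v(x)\le r(x)\le(1-m)\,J(x).\tag{22}$$
The lower bound holds because $v$ is increasing. For the upper bound, the monotonicity of $\theta$ gives
$$v(x)-v(Y^x_\sigma)\le\theta(x)(x-Y^x_\sigma)\le\theta(x)\big(x(1-\Lambda)-1\big).$$
By the arithmetic–geometric mean inequality,
$$\Lambda\Big(x-\frac1{1-\Lambda}\Big)=x+1-x(1-\Lambda)-\frac1{1-\Lambda}\le(\sqrt x-1)^2.$$
Also $1-\Lambda\le\frac12(\Lambda^{-1}-\Lambda)$. Therefore
$$r(x)-(1-m)v(x)\le\tfrac12\theta(x)(\sqrt x-1)^2\,\hat{\mathbb E}[\Lambda^{-1}-\Lambda]\le\tfrac12\theta(x)(\sqrt x-1)^2(1-m),$$
which proves (22).

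**Step 2: a one-sided Lipschitz bound.** We show that
$$\tilde\varphi(z')-\tilde\varphi(z)\le K\min\{z'-z,1\}\qquad(z\le z').\tag{23}$$
Let
$$\omega=\sup_{z\le z'}\,[\tilde\varphi(z')-\tilde\varphi(z)-K(z'-z)]\in[0,\infty).$$
Take $B\le y\le x<B+1$, $s=x-y$ and $a=B$. Both $Y$ and $Y+s\Lambda$ lie in $[1,B+1)$. By (21) and (22),
$$\tilde\varphi(x)-\tilde\varphi(y)\le(1-m)Ks+mKs+p\omega=Ks+p\omega.$$
By periodicity and (19)–(22),
$$\begin{aligned}
\tilde\varphi(y+1)-\tilde\varphi(x)&=-\int_y^xr+\hat{\mathbb E}[\tilde\varphi(Y+1)-\tilde\varphi(Y+s\Lambda)]\\
&\le-(1-m)K(s-\tfrac12)+K(p-sm)+p\omega\\
&\le K(1-s)+p\omega.
\end{aligned}$$
In the definition of $\omega$ it suffices to take $z'-z<1$. Every such pair is an integer translate of a pair $(y,x)$ or $(x,y+1)$. Since $p\le B/(B+1)$, we get $\omega\le\omega B/(B+1)$, so $\omega=0$. Periodicity now gives (23).

**Step 3: proof of (8).** The left side of (8) equals $\eta$ at $y=B$. It is locally absolutely continuous, with derivative $\varphi(y+1)-\varphi(y)$. This derivative is zero for $y<B$. For $y\ge B$, take $a=B$ and $x=y+1$ in (21). By (19), (20), (22) and (23),
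$$\varphi(y+1)-\varphi(y)=\int_y^{y+1}r-\hat{\mathbb E}[\tilde\varphi(Y+1)-\tilde\varphi(Y+\Lambda)]\ge\tfrac12K(1-m)-K(p-m)\ge0.$$
This proves (8).

**Step 4: descents from below $B$.** Let $\psi(y)=\psi_{\sigma(y,y)}(y)$. This function is bounded and vanishes on $[B,\infty)$. We show that $\psi\ge0$.

Call $n$ a *record time* of $Y^x$ if $Y^x_n<Y^x_j$ for all $j<n$. Time $0$ counts as a record time. If a stopping time $\sigma$ is a record time whenever it is finite, then telescoping over successive records gives
$$g(x)-\mathbb E_1[g(Y^x_\sigma);\sigma<\infty]=\mathbb E_1\sum_{n<\sigma,\ n\text{ a record time}}\psi(Y^x_n).\tag{24}$$
The sum is integrable, because $Y^x_n\ge\Lambda_n$ and (1) show that the expected number of records is finite.

Fix $1\le y<B$. Let $\sigma=\sigma(y,y)$, $k=\lceil B-y\rceil$ and $x=y+k\in[B,B+1)$. Then $\varphi(x)=\varphi(y)$, and (21) becomes
$$\psi(y)-\psi_\sigma(x)=\int_y^xr-\hat{\mathbb E}[\tilde\varphi(Y+k)-\tilde\varphi(Y+k\Lambda)].$$
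By (22), the integral is at least
$$\tfrac12(1-m)\,\theta(x+1)\,k(2y+k-1).$$
By (23) and (20), the expectation is at most
$$K\min\{k(p-m),p\}\le K(1-m)\min\{k,y\}\,\frac{y-1}{2y-1}.$$
Since $x+1\ge3$, we have $K\le J(x+1)\le\frac32(y+k)\,\theta(x+1)$. Moreover,
$$k(2y+k-1)(2y-1)\ \ge\ k(4y+2k)(y-1)\ \ge\ 3(y+k)\min\{k,y\}(y-1).$$
Together these bounds give $\psi(y)\ge\psi_\sigma(x)$.

When $\sigma$ is finite, it is a record time of $Y^x$. Indeed, for $n<\sigma$,
$$Y^y_n\Lambda_\sigma/\Lambda_n<Y^y_\sigma<y\le Y^y_n.$$
So $\Lambda_\sigma<\Lambda_n$, and $Y^x_\sigma=Y^y_\sigma+k\Lambda_\sigma<Y^x_n$. Hence $\psi(y)$ is at least the right side of (24). Every term there has $Y^x_n\ge y+\Lambda_n$.

Let $\delta=(1-\rho)^2/4$, so that $\sum_n\mathbb P_1(\Lambda_n\le\delta)\le\frac12$ by (1). Suppose that $\psi\ge0$ on $[z,\infty)$ for some $z\in(1,B]$. Let $S$ be the supremum of the negative part of $\psi$ on $[\max\{1,z-\delta\},z)$.

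For $y$ in this interval, a term in (24) can be negative only if $y<Y^x_n<z$, which forces $\Lambda_n<\delta$. Thus $\psi(y)\ge-S/2$, and so $S=0$. Starting from $z=B$, finitely many repetitions give $\psi\ge0$ on $[1,\infty)$.

**Step 5: proof of (9).** Let
$$R(y)=c-\eta+\mathbb E_\infty u(1+yL)-u(y).$$
Then $R$ is Lipschitz, $R(B)=0$, and $R'(y)=\mathbb E_1g(1+yL)-g(y)$ almost everywhere. By (18), $R=0$ on $[B,\infty)$. Suppose that $R$ has a negative minimum, attained at $a\in[1,B)$.

Put $W(x)=\psi_{\sigma(x,a)}(x)$ for $x\ge a$, and $W(x)=0$ for $x<a$. By (24) and Step 4, $0\le W\le g$. Conditioning on the first step gives
$$\mathbb E_1W(1+xL)-W(x)=\mathbb E_1g(1+xL)-g(x)\qquad(x\ge a).$$
Let $w(x)=\int_1^xW$, and write $\mathcal Dw(x)=\mathbb E_\infty w(1+xL)-w(x)$. The last display says that $\mathcal Dw-R$ is constant on $[a,\infty)$.

Since $w\ge0$ and $w=0$ on $[1,a]$, we have $\mathcal Dw\ge0$ on $[1,a]$. For $x\ge a$, it follows that $\mathcal Dw(x)\ge R(x)-R(a)\ge0$. Thus $\mathcal Dw\ge|R(a)|\,\mathbb I_{[B,\infty)}$ everywhere, and
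$$\mathbb E_\infty w(Y^1_n)\ge|R(a)|\sum_{j<n}\mathbb P_\infty(Y^1_j\ge B).$$
The right side is unbounded, because $\mathbb P_\infty(Y^1_j\ge B)\ge\mathbb P_\infty(L\ge1)^{\lceil B\rceil}>0$ for $j\ge\lceil B\rceil$. The left side is bounded, because $w(y)\le u(y)\le(2B^2/q)\sqrt y$ and $\mathbb E_\infty\sqrt{Y^1_n}\le1/(1-\rho)$. This contradiction proves (9).

Finally, (9) gives $\mathbb E_\infty u(Y^1_n)\ge n(\eta-c)$. The left side is bounded, so $c\ge\eta$. ∎

### Proof of Lemma 2

By (23), $\varphi$ varies by at most $3/2$ on $[1,B+1)$. Also $|d(y)|\le C(1+\log y)$ for $y\ge1$. Hence $G(B)=B+O(\log B)$ and, uniformly on $[1,B+1)$,
$$g(y)=g(B)+B-y+O(\log B).\tag{25}$$

Let $\sigma=\sigma(B,B)$. Since $Y^B_n/B=\Lambda_n(1+V_n/B)$, we have $\sigma\ge N$. On $\{N<\infty\}$, we have $\sigma=N$ for all large $B$, and $Y^B_\sigma/B\to\xi$.

Substitute (25) into $g(B)=\mathbb E_1[g(Y^B_\sigma);\sigma<\infty]$. Bounded convergence gives
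$$\frac{g(B)}B\to\frac{\mathbb E_1[1-\xi;N<\infty]}q=\frac{\mathbb E_\infty[\xi(1-\xi)]}q.$$
Therefore
$$\frac{\eta_B}{B}\to1+\frac{\mathbb E_\infty[\xi(1-\xi)]}q=\frac{1-\mathbb E_\infty\xi^2}q.$$

For $n<\sigma$ we have $Y^B_{n+1}\le Y^B_n(L_{n+1}+1/B)$. Hence
$$\mathbb P_\infty(\sigma>n)\le\mathbb E_\infty\big[\sqrt{Y^B_n/B};\,\sigma>n\big]\le(\rho+B^{-1/2})^n.$$
This shows that $\mathbb E_\infty\sigma\to\mathbb E_\infty N$. For large $B$, it also justifies summing the equality in (9) up to $\sigma$:
$$(c_B-\eta_B)\,\mathbb E_\infty\sigma=\mathbb E_\infty\int_{Y^B_\sigma}^Bg.$$
By (25), the right side divided by $B^2$ tends to
$$\mathbb E_\infty[\xi(1-\xi)]+\tfrac12\mathbb E_\infty(1-\xi)^2=\tfrac12(1-\mathbb E_\infty\xi^2).$$
Since $\eta_B=O(B)$, the second limit follows. ∎

### Proof of Lemma 3

Fix $\delta>0$, and let $1\le x\le A/(1+\delta)$. Since $Y_n^x\ge x\Lambda_n$, we have $d_A(x)\le t(\log(A/x))$.

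For a lower bound, put $a=\log(A/((1+\delta)x))$, and let $\nu$ be the first time $Y^x$ exceeds $A$. Then $\Lambda_\nu(x+V_\nu)>A$. If $\log\Lambda_n$ has not exceeded $a$ by time $\nu$, then $V_\nu>\delta x$, and the remaining distance to $a$ is at most $\log(1+V_\nu)$. The strong Markov property and (2) give
$$d_A(x)\ge t(a)-C\,\mathbb E_1[1+\log(1+V);\,V>\delta x].$$

Also, $d(x)+(\log x)/I\to0$ as $x\to\infty$. Given $\epsilon>0$, choose first $\delta$ small and then $x_0$ large. By (2), $|e_A|\le\epsilon$ on $[x_0,A/x_0]$ for every $A\ge x_0^2$.

It remains to treat $0\le y<x_0$. By (3), $e_A(y)=\mathbb E_1e_A(1+yL)$ for $y\le A$. Thus $e_A(y)=\mathbb E_1e_A(Y^y_S)$, where $S$ is the first time $Y^y$ reaches $[x_0,\infty)$.

We have $\mathbb E_1S\le1+t(\log x_0)$ and $Y^y_S\le1+x_0L_S$. For $x\ge A/x_0\ge\sqrt A$, we also have $|e_A(x)|\le C(1+\log x)$. Therefore
$$|e_A(y)|\le\epsilon+C\big(1+t(\log x_0)\big)\,\mathbb E_1\big[1+\log(1+x_0L);\,1+x_0L>A/x_0\big].$$
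The last term does not depend on $y$ and tends to $0$ as $A\to\infty$. ∎

## References

[1] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, pp. 6917–6931, 2013. arXiv:1211.3729.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[3] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, pp. 206–227, 1985.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, pp. 1379–1387, 1986.

[5] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, pp. 2917–2929, 1998.

[6] A. G. Tartakovsky, M. Pollak, and A. S. Polunchenko, "Third-order asymptotic optimality of the generalized Shiryaev–Roberts changepoint detection procedures," *Theory Probab. Appl.*, vol. 56, pp. 457–484, 2012. arXiv:1005.1129.

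[7] M. Pollak and A. G. Tartakovsky, "Optimality properties of the Shiryaev–Roberts procedure," *Statist. Sinica*, vol. 19, pp. 1729–1739, 2009.

[8] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection with on-off observation control," *Sequential Anal.*, vol. 31, pp. 40–77, 2012.

[9] T. Banerjee and V. V. Veeravalli, "Data-efficient minimax quickest change detection with composite post-change distribution," arXiv:1410.3450.

[10] Y. Hou, H. Bidkhori, and T. Banerjee, "Robust quickest change detection with sampling control," arXiv:2412.20207.

[11] P. V. N. Lubenia and T. Banerjee, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," arXiv:2610.16055.

[12] Y. Cao, "The cost of selective labeling in sequential risk monitoring" (also titled "The first-order value of free covariates in budgeted risk monitoring"), arXiv:2611.00576.

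[13] M. S. Srivastava and Y. Wu, "Dynamic sampling plan in Shiryayev–Roberts procedure for detecting a change in the drift of Brownian motion," *Ann. Statist.*, vol. 22, pp. 805–823, 1994.

[14] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Ann. Statist.*, vol. 17, pp. 793–800, 1989.

[15] R. C. Dalang and A. N. Shiryaev, "A quickest detection problem with an observation cost," *Ann. Appl. Probab.*, vol. 25, pp. 1475–1512, 2015.

[16] V. Krishnamurthy, "When to look at a noisy Markov chain in sequential decision making if measurements are costly?" arXiv:1208.3291.

[17] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[18] D. A. Darling, T. Liggett, and H. M. Taylor, "Optimal stopping for partial sums," *Ann. Math. Statist.*, vol. 43, pp. 1363–1368, 1972.

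[19] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, pp. 520–527, 1970.

[20] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

[21] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
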